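# Rounding Minimum Crossing Spanning Trees and Matroid Bases with Asymptotically Optimal Violation

Claude

*Autonomous unpublished manuscript*

In the *Minimum Crossing Spanning Tree* problem, one seeks a cheapest spanning tree that has between $A_S$ and $B_S$ edges in each set $S$ of a given family. Suppose that every edge lies in at most $\Delta\ge2$ sets and that $B_S\ge 1$. Iterative relaxation rounds the natural linear program at no extra cost, with additive violation $O(\Delta)$. We reduce the violation to $O(\min\{\sqrt\Delta,\ \sqrt{B_S\log\Delta}+\log\Delta\})$, and to $O(\log\Delta/\log\log\Delta)$ for constant $B_S$ and large $\Delta$. The full bound matches the additive integrality gap up to a constant factor, for every integer $B_S\ge 1$ and all large $\Delta$. The result holds for the bases of any matroid, and a weighted version extends the Komlós bound from signings to matroid bases. We also show that if there are $k$ disjoint bases obeying the upper bounds, then one can find $k$ disjoint bases of no greater total cost, each with $O(B_S+\log\Delta)$ elements in every set $S$. The algorithms are deterministic, and run in polynomial time in a real-arithmetic model with exact eigendecomposition.

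Key Words and Phrases: Spanning trees, matroids, iterative relaxation, discrepancy, local lemma.

## 1. INTRODUCTION

An instance of the *Minimum Crossing Spanning Tree* problem consists of a graph with edge set $E$, costs $c:E\to\mathbb R$, a family $\mathcal S$ of subsets of $E$, and bounds $A_S\le B_S$ for $S\in\mathcal S$. The goal is a cheapest spanning tree $T$ with $A_S\le|T\cap S|\le B_S$ for all $S$. We treat the more general problem in which $T$ ranges over the bases of a matroid $M$ on $E$. With $P(M)$ denoting the base polytope, the natural relaxation is

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in P(M),\qquad A_S\le x(S)\le B_S\quad\forall S\in\mathcal S. \tag{LP}$$

Let $n=|E|$ and $m=|\mathcal S|$. Throughout, $B_S\ge1$ and $\mathcal S$ has *frequency* at most $\Delta\ge2$, meaning that no element is in more than $\Delta$ sets.

Degree bounds in a graph have frequency two. For them, Singh and Lau [2015] round (LP) with no increase in cost and with violation one. Their method gives violation $2\Delta-1$ in general [Király et al. 2012]. Randomized rounding gives $O(\sqrt{B_S\log m}+\log m)$ instead [Chekuri et al. 2010]. The first bound grows quickly with $\Delta$, and the second grows with the size of the instance. For partition matroids the Lovász Local Lemma avoids both defects, but it needs independent choices, which a spanning tree does not provide.

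**QUESTION 1.1.** *As a function of $B_S$ and $\Delta$ alone, how much violation is needed to round (LP) without increasing the cost?*

We answer this question up to a constant factor. For $b\ge1$, let

$$\varphi(b,\Delta)=\begin{cases}\dfrac{\ln\Delta}{\ln\big(e(\ln\Delta)/b\big)}&\text{if } b<\ln\Delta,\\[2mm] \sqrt{b\ln(e\Delta/b)}&\text{if }\ln\Delta\le b\le\Delta,\\[1mm] \sqrt\Delta&\text{if } b>\Delta.\end{cases}$$

**THEOREM 1.2.** *There are an absolute constant $C$ and a polynomial time algorithm that, whenever (LP) is feasible, finds a base $T$ of cost at most the value of (LP) such that*
$$A_S-C\varphi(B_S,\Delta)\le|T\cap S|\le B_S+C\varphi(B_S,\Delta)\qquad\text{for all }S\in\mathcal S.$$

Proposition 4.3 shows that $\varphi$ is the right order for all large $\Delta$, already for spanning trees. Theorem 1.2 also gives an $O(\log\Delta/\log\log\Delta)$-approximation for minimizing $\max_S|T\cap S|$. The $\sqrt\Delta$ bound has a weighted form.

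**THEOREM 1.3.** *Let $x\in P(M)$, and let $v_j$ ($j\in E$) be vectors of Euclidean norm at most one. In polynomial time one can find a base $T$ with $c(T)\le c(x)$ and*
$$\Big\|\sum_{j\in T}v_j-\sum_{j\in E}x_jv_j\Big\|_\infty=O(1).$$

When $M$ is a direct sum of parallel pairs, this is the statement of the Komlós conjecture. Finally, we consider many bases at once, with upper bounds only. Here we lose a constant factor.

**THEOREM 1.4.** *Suppose that $M$ has $k$ disjoint bases whose union has at most $kB_S$ elements in each $S\in\mathcal S$, and let* OPT *be the least cost of such a union. In polynomial time one can find $k$ disjoint bases of total cost at most* OPT*, each of which has $O(B_S+\log\Delta)$ elements in every $S\in\mathcal S$. The implied constant is absolute.*

Matroids are given by independence oracles. All running times refer to a real-arithmetic model in which exponentials, logarithms and eigendecompositions of symmetric matrices are computed exactly.

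### 1.1. Techniques

Iterative relaxation rests on a token count. Each fractional variable hands out tokens, and a side constraint is enforced only while it collects enough of them. This keeps the enforced constraints fewer than the dimension of the current face. Since a variable divides its tokens among $\Delta$ sets, a set is abandoned while it still has about $\Delta$ fractional elements.

We replace an abandoned constraint by a *guard*. A guard tracks the pessimistic estimator [Raghavan 1988] of a Chernoff bound for the set, and imposes a linear equation only when the estimator is large. Our main lemma says that the tokens paid to a guard may be discounted by a fixed power of its Chernoff bound. A discount polynomial in $\Delta$ then costs only a deviation of order $\sqrt{B_S\log\Delta}+\log\Delta$.

The discount is easy to justify on average. The difficulty is that the last fractional variables could be exactly those whose guards have fared badly. We prevent this by bounding the largest eigenvalue of a weighted Gram matrix of the token vectors, a bound that every principal submatrix inherits.

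Steering a walk by such a spectral potential is an idea from the algorithmic proof of the Komlós bound by Guo et al. [2026b]. The trace argument behind condition (C4) below follows Levy et al. [2017], and the notion of slack follows Bansal [2019]. What we add is the discounted token lemma. It works inside the faces of a polytope, separates the tokens of a constraint from its coefficients, and uses the exact moment generating function. The last feature makes the violation depend on $B_S$ rather than on $|S|$.

Theorem 1.4 needs a further idea. Splitting a union of bases in two is a matroid intersection problem, and its faces can be long alternating cycles of dimension one. We detach the elements on such cycles from the matroid constraints. They turn out to lie in only two bases, so that two spare bases suffice to repair the result.

### 1.2. Related Work

Crossing spanning trees were introduced by Bilò et al. [2004]. Bansal et al. [2008] obtained violation $\Delta-1$ for upper bounds, and Király et al. [2012] treated matroids. Bérczi et al. [2026] proved a weighted version, again with error linear in $\Delta$. Concentration bounds for random trees and bases are due to Asadpour et al. [2010] and Chekuri et al. [2010]. Bansal and Nagarajan [2016] obtained violation $O(\sqrt\Delta\log n)$, and Bansal [2019] combined the $O(\Delta)$ bound with concentration. We know of no earlier bound for spanning trees that is sublinear in $\Delta$ and independent of $n$ and $m$.

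For partition matroids, bounds in terms of $\log\Delta$ come from the Local Lemma [Leighton et al. 2001; Harris and Srinivasan 2019]. For signings, the $O(\Delta)$ bound of Beck and Fiala [1981] was followed by the bounds of Banaszczyk [1998] and Bansal and Jiang [2025], and then by the proof of the Komlós conjecture by Guo et al. [2026a]. We cite the two preprints of Guo et al. from memory and for credit only. No statement from them is used.

On disjoint bases, Hörsch [2021] showed that $k$ disjoint spanning trees can be chosen with degrees that differ by $O(\log k)$ at each vertex, and Illingworth et al. [2022] sharpened the case $k=2$. For general matroids, one set or one weight function can be balanced almost exactly [Akrami et al. 2025; Bérczi et al. 2026]. Arndt et al. [2026] satisfy several matroid constraints exactly, at the price of using more than $k$ parts.

### 1.3. Organization

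Section 2 describes the faces of the base polytope and defines walks. Section 3 contains the main algorithm and the discounted token lemma. Section 4 derives Theorems 1.2 and 1.3 and gives the matching lower bound. Section 5 proves Theorem 1.4.

## 2. BASE POLYHEDRON

### 2.1. Linear Program

Let $r$ be the rank function of $M$. If $M$ has $p$ disjoint bases, define
$$P_p(M)=\{x\in[0,1]^E:\ x(E)=p\,r(E),\ \ x(F)\le p\,r(F)\ \ \forall F\subseteq E\}.$$
We use three theorems of Edmonds; see Schrijver [2003].

- The unions of $p$ disjoint bases are the bases of a matroid, whose base polytope is $P_p(M)$. In particular $P_1(M)=P(M)$.
- Such a union can be partitioned into bases in polynomial time.
- The intersection of two base polytopes has integral vertices.

### 2.2. Characterization of the Faces

Fix $x\in P_p(M)$ and let $N(x)=\{j:0<x_j<1\}$. A set $F$ is *tight* if $x(F)=p\,r(F)$. Two elements are in the same *block* if no tight set separates them. The next lemma is the usual uncrossing argument.

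**LEMMA 2.1.** *The blocks are the differences of consecutive members of any maximal chain of tight sets. Each block contains either no element or at least two elements of $N(x)$. If $h$ is supported on $N(x)$ and sums to zero on each block, then $x+th$ lies in the minimal face containing $x$ for all small $|t|$.*

PROOF. By submodularity, tight sets are closed under union and intersection. Let $\emptyset=F_0\subset F_1\subset\dots\subset F_q=E$ be a maximal chain. If a tight set $F$ split $F_i\setminus F_{i-1}$, then $F_{i-1}\cup(F\cap F_i)$ would extend the chain. This proves the first claim. The sum of $x$ over a block is therefore an integer, which gives the second. Every tight set is a union of blocks, which gives the third. □

### 2.3. Walks

Our algorithm sees the polytope only through the following interface.

*Definition 2.2.* Let $0<\delta\le 1$. A *walk with slack* $\delta$ is a procedure that maintains a point $x\in[0,1]^E$. Write $N=N(x)$.

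1. Before each step, it offers a subspace $L\subseteq\mathbb R^N$ with $\dim L\ge\delta|N|$.
2. Given a unit vector $h\in L$ and a length $\eta>0$, it replaces $x$ by $x+th$ for some $t\in[-\eta,\eta]$ of its choice. It takes $|t|<\eta$ in at most $2n$ steps.
3. When told to finish, it rounds the coordinates in $N$ to 0 or 1 and outputs $X=\{j:x_j=1\}$.

**LEMMA 2.3.** *From every $x^0\in P(M)$ there is a walk with slack $1/2$ whose output is always a base of cost at most $c(x^0)$.*

PROOF. Offer the vectors $h$ of Lemma 2.1. They are defined by at most $|N|/2$ equations. Choose the sign of $t$ so that the cost does not increase, and move distance $\eta$ or until a new constraint becomes tight. A short step lowers the dimension of the minimal face, so there are at most $n$ short steps. To finish, take a cheapest vertex of the minimal face. □

The blocks are found by submodular function minimization, and the step length by line search in a base polytope [Nagano 2007].

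## 3. ITERATIVE RELAXATION WITH GUARDS

Fix a walk with slack $\delta$, and set $\varepsilon=\delta/12$ and $\Gamma=9/\varepsilon$.

### 3.1. Rigid Constraints and Guards

A *constraint* $g$ has a coefficient vector $a_g\in\mathbb R^E$ and a token vector $w_g\in[0,\varepsilon]^E$. It is either *rigid* or a *guard*. A guard also has a discount $p_g\in(0,1]$, a number $U_g\ge1$, and a predecessor constraint $g'$ such that $w_g\le U_gw_{g'}$ coordinatewise. Following predecessors must eventually lead to a rigid constraint. We require that for every $j\in E$,

$$\sum_{g\text{ rigid}}w_g(j)\le\varepsilon\qquad\text{and}\qquad\sum_{g\text{ guard}}p_gU_gw_g(j)\le\frac\varepsilon8. \tag{1}$$

Rigid constraints are *active* from the start. A guard *waits* until its predecessor is released, and then becomes active. An active constraint is *released* as soon as $w_g(N)<1$.

For $a\in\mathbb R$ and $y\in[0,1]$, let $\psi(a,y)=\ln(1-y+ye^a)-ay$. This vanishes when $y\in\{0,1\}$. Jensen's inequality, Hoeffding's lemma and $\ln(1+z)\le z$ give

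$$0\le\psi(a,y)\le\min\{a^2/8,\ y(e^{|a|}-1-|a|)\}. \tag{2}$$

**LEMMA 3.1 (DISCOUNTED TOKENS).** *Assume (1), and let $Q\ge1$ satisfy $e^{|a_g(j)|}\le Q$ for all guards $g$ and all $j$. Then the walk can be steered, for a number of steps polynomial in $n$, $Q$ and $1/\delta$, so that every constraint is released and the following hold.*

*(a) If $g$ is rigid, then $\langle a_g,x\rangle$ does not change while $g$ is active.*

*(b) If a guard $g$ becomes active at the point $y$ and is released at the point $y'$, then*
$$\langle a_g,y'-y\rangle\le\Gamma\ln(1/p_g)+\sum_{j\in N(y)}\psi(a_g(j),y_j).$$

### 3.2. Iterative Algorithm

For a guard $g$ that became active at $y$, define
$$F_g(x)=\prod_{j\in E}\big(1-x_j+x_je^{a_g(j)}\big),\qquad Z_g=p_g\left(\frac{F_g(x)}{F_g(y)}\right)^{1/\Gamma}.$$
Our aim is to keep $Z_g\le1$. From now on, vectors are restricted to $N$, and a sum over $g$ without further qualification runs over the active guards. Let $d_g$ be the gradient of $\ln F_g$ at $x$, and put
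$$s_g(h)=\sum_jd_g(j)h_j,\qquad q_g(h)=\sum_jd_g(j)^2h_j^2.$$
Then $|d_g(j)|\le Q$, and

$$F_g(x+th)/F_g(x)=\prod_j\big(1+t\,d_g(j)h_j\big). \tag{3}$$

Let $\gamma=\varepsilon/(8n)$, and define the $N\times N$ matrices
$$K=\sum_gZ_gw_gw_g^{\top},\qquad H=K+\sum_{g\text{ waiting}}p_gU_g\operatorname{diag}(w_g)+\gamma\mathbf 1\mathbf 1^{\top}.$$
By (1), $0\preceq H-K\preceq(\varepsilon/4)I$. Let $\lambda$ be the largest eigenvalue of $H$. All entries of $H$ are positive, so $\lambda$ has a positive unit eigenvector $u$. Put $\kappa_g=Z_g\langle w_g,u\rangle^2$.

A unit vector $h\in L$ is *admissible* if it satisfies (C1) and (C2), and also (C3) and (C4) in case $\lambda\ge\varepsilon$.

- **(C1)** $\langle x,h\rangle=0$, and $\langle a_g,h\rangle=0$ for each active rigid constraint $g$.
- **(C2)** $s_g(h)=0$ for each active guard with $Z_g\ge1/2$.
- **(C3)** The vector $\sum_gZ_gs_g(h)\langle w_g,u\rangle w_g$ is orthogonal to all eigenvectors of $H$ with eigenvalue greater than $\lambda/2$.
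- **(C4)** $\sum_g\kappa_gs_g(h)^2\le\varepsilon^{-1}\sum_g\kappa_gq_g(h)$.

Set $\rho=Q\sqrt n$ and $\eta=\varepsilon/(32n\rho^3)$. Figure 1 states the algorithm.

```
Guarded Relaxation Algorithm
(1) Make all rigid constraints active and all guards waiting.
(2) Repeat
    (a) While some active constraint g has w_g(N) < 1, release g and
        activate the guards whose predecessor is g.
    (b) If no constraint is active, go to Step (3).
    (c) Find an admissible h, and request a step of length η along h.
(3) Tell the walk to finish, and return its output.
```
Fig. 1. Guarded Relaxation Algorithm

The analysis rests on two lemmas. The first shows that the algorithm can move, and the second that moving hardly increases $\lambda$.

**LEMMA 3.2.** *If $\lambda\le2\varepsilon$ in Step (2c), then an admissible vector exists and can be found in polynomial time.*

**LEMMA 3.3.** *Let $\varepsilon\le\lambda\le2\varepsilon$, let $h$ be admissible and let $|t|\le\eta$. Let $H(t)$ be obtained from $H$ by evaluating each $Z_g$ at $x+th$. Then the largest eigenvalue of $H(t)$ is at most $\lambda+4\rho^3|t|^3$.*

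We first deduce the main lemma from them.

**Proof of Lemma 3.1.** By (C1), a step increases $\|x\|_2^2$ by $t^2$. Hence $\sum t^2\le n$ over the whole run, and there are at most $n/\eta^2+2n$ steps.

We claim that $\lambda\le2\varepsilon$ throughout. Initially $K=0$, so $\lambda\le\varepsilon/4$. Apart from the movement of $x$, the matrix $H$ changes in three ways, and none of them increases $\lambda$.

- When $N$ shrinks, we pass to a principal submatrix.
- When a guard is released, a positive semidefinite term is deleted.
- When a guard becomes active, $p_gU_g\operatorname{diag}(w_g)$ is replaced by $p_gw_gw_g^\top$. At this moment $w_g(N)\le U_gw_{g'}(N)<U_g$, and $w_gw_g^\top\preceq w_g(N)\operatorname{diag}(w_g)$ by Cauchy–Schwarz.

By (3), a step multiplies $Z_g$ by at most $\exp(ts_g(h)/\Gamma)\le e^{\eta\rho}\le3/2$. So a step taken with $\lambda<\varepsilon$ ends with $\lambda\le3\varepsilon/2$. By Lemma 3.3, the steps taken with $\lambda\ge\varepsilon$ add at most $4\rho^3\eta\sum t^2\le\varepsilon/8$ in total. The claim follows by induction, and by Lemma 3.2 the algorithm is never stuck. When it stops, no constraint is active, and hence none is waiting.

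Part (a) is immediate from (C1). For (b), the value $Z_g$ starts at $p_g\le1$. If $Z_g<1/2$, it is below $3/4$ after the next step. If $Z_g\ge1/2$, it does not increase, by (C2). Thus $Z_g\le1$ at release, that is,
$$\ln F_g(y')-\ln F_g(y)\le\Gamma\ln(1/p_g).$$
Now use $\ln F_g(x)=\langle a_g,x\rangle+\sum_j\psi(a_g(j),x_j)$ and $\psi\ge0$. □

**Proof of Lemma 3.2.** We count homogeneous linear equations on $h$. Every active constraint has $w_g(N)\ge1$. At least one is active, so $\varepsilon|N|\ge1$. By (1), at most $\varepsilon|N|$ rigid constraints are active. Thus (C1) consists of at most $2\varepsilon|N|$ equations.

Next,
$$\sum_gZ_gw_g(N)^2=\mathbf 1^\top K\mathbf 1\le\lambda|N|. \tag{4}$$
So (C2) consists of at most $2\lambda|N|\le4\varepsilon|N|$ equations.

Suppose now that $\lambda\ge\varepsilon$. Since $\|w_g\|_2^2\le\varepsilon w_g(N)\le\varepsilon w_g(N)^2$, inequality (4) gives $\operatorname{tr}K\le\varepsilon\lambda|N|$. Hence at most $4\varepsilon|N|$ eigenvalues of $K$ exceed $\lambda/4$. As $H\preceq K+(\lambda/4)I$, at most $4\varepsilon|N|$ eigenvalues of $H$ exceed $\lambda/2$. This bounds the number of equations in (C3).

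Let $W=\sum_g\kappa_gd_gd_g^\top$, and let $D$ be its diagonal part. Condition (C4) reads $h^\top Wh\le\varepsilon^{-1}h^\top Dh$. Coordinates with $D_{jj}=0$ appear on neither side. On the other coordinates, $D^{-1/2}WD^{-1/2}$ has trace at most $|N|$, so at most $\varepsilon|N|$ of its eigenvalues exceed $1/\varepsilon$. Making $D^{1/2}h$ orthogonal to the corresponding eigenvectors ensures (C4).

In total we have at most $11\varepsilon|N|<\dim L$ equations, so they have a nonzero solution in $L$. □

**Proof of Lemma 3.3.** Write $s_g=s_g(h)$, $q_g=q_g(h)$ and $\tau=\rho|t|$. Then $\tau\le\gamma/4$, and $\sum_j|d_g(j)h_j|\le\rho$. The logarithm of (3) differs from $ts_g-t^2q_g/2$ by at most $\tau^3$. Dividing by $\Gamma\ge108$ and exponentiating shows that $Z_g$ is multiplied by
$$1+t\,\frac{s_g}\Gamma+t^2\Big(\frac{s_g^2}{2\Gamma^2}-\frac{q_g}{2\Gamma}\Big)+\xi_g,\qquad|\xi_g|\le\tau^3.$$
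Since $\|K\|\le\lambda\le1$, we get $H(t)\preceq H+tH_1+t^2H_2+\tau^3I$, where
$$H_1=\sum_g\frac{s_g}\Gamma Z_gw_gw_g^\top,\qquad H_2=\sum_g\Big(\frac{s_g^2}{2\Gamma^2}-\frac{q_g}{2\Gamma}\Big)Z_gw_gw_g^\top.$$
For the same reason, $\|H_1\|\le\rho$ and $\|H_2\|\le\rho^2$.

**CLAIM 3.4.** $u^\top H_2u+4\|H_1u\|^2/\lambda\le0$.

PROOF. Let $Y$ be the matrix with columns $\sqrt{Z_g}\,w_g$, so that $YY^\top=K$. Then $H_1u$ is the image under $Y$ of the vector with entries $\sqrt{\kappa_g}\,s_g/\Gamma$. Therefore $\|H_1u\|^2\le\lambda\sum_g\kappa_gs_g^2/\Gamma^2$. The expression in the claim is thus at most
$$\frac1{2\Gamma}\Big(\frac9\Gamma\sum_g\kappa_gs_g^2-\sum_g\kappa_gq_g\Big),$$
which is nonpositive by (C4), since $9/\Gamma=\varepsilon$. □

**CLAIM 3.5.** *If $z\perp u$, then $R(z):=z^\top(\lambda I-H)z\ge\gamma\|z\|^2$.*

PROOF. Using $Hu=\lambda u$, and then $H_{ij}\ge\gamma$ and $u_iu_j\le1$, we have
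$$R(z)=\frac12\sum_{i,j}\frac{H_{ij}}{u_iu_j}(z_iu_j-z_ju_i)^2\ge\frac\gamma2\sum_{i,j}(z_iu_j-z_ju_i)^2=\gamma\|z\|^2.\qquad\square$$

Take any unit vector $v=\alpha u+z$ with $z\perp u$. Then $v^\top Hv=\lambda-R(z)$. By (C3), $H_1u$ lies in the span of the eigenvectors with eigenvalue at most $\lambda/2$. In particular $u^\top H_1u=0$. The projection $z'$ of $z$ onto this span satisfies $\lambda\|z'\|^2/2\le R(z)$. Hence
$$t\,v^\top H_1v\le2|t\alpha|\,\|z'\|\,\|H_1u\|+\tau\|z\|^2\le\frac{R(z)}2+\frac{4t^2\alpha^2\|H_1u\|^2}\lambda+\tau\|z\|^2.$$
Also,
$$t^2v^\top H_2v\le t^2\alpha^2u^\top H_2u+3\tau^2\|z\|\le t^2\alpha^2u^\top H_2u+\tau\|z\|^2+3\tau^3.$$
Adding these bounds and applying Claim 3.4 gives
$$v^\top H(t)v\le\lambda-R(z)/2+2\tau\|z\|^2+4\tau^3.$$
By Claim 3.5 and $\tau\le\gamma/4$, the right side is at most $\lambda+4\tau^3$. □

## 4. CROSSING CONSTRAINTS

We now choose the guards. The results are stated for walks, because Section 5 needs them in that form. Implied constants in Theorems 4.1 and 4.2 depend only on $\delta$.

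### 4.1. Sets

Theorem 1.2 follows from the next theorem and Lemma 2.3, by taking $x^0$ optimal for (LP) and $b_S=B_S$.

**THEOREM 4.1.** *Let a walk with slack $\delta$ start at $x^0$, and let $b_S\ge\max\{1,x^0(S)\}$ for $S\in\mathcal S$. The walk can be steered in polynomial time so that its output $X$ satisfies $\big||X\cap S|-x^0(S)\big|=O(\varphi(b_S,\Delta))$ for all $S\in\mathcal S$.*

PROOF. Since $\varphi=\Theta(1)$ for $\Delta\le8$, we may assume $\Delta\ge8$. Put $\ell=\ln\Delta\ge2$.

For each set $S$ we will choose thresholds $\Delta/\varepsilon=\mu_0>\mu_1>\dots>\mu_I\ge1/\varepsilon$ with $\mu_i\le\mu_{i-1}/2$, and numbers $\theta_i>0$. We give $S$ a rigid constraint with $a=\mathbf 1_S$ and $w=\mathbf 1_S/\mu_0$. For each sign, it is followed by a chain of $I$ guards, of which the $i$th has
$$a=\pm\theta_i\mathbf 1_S,\qquad w=\mathbf 1_S/\mu_i,\qquad U=\mu_{i-1}/\mu_i,\qquad p=(\mu_i/\mu_0)^3/16.$$
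The first sum in (1) is at most $\Delta/\mu_0=\varepsilon$. One chain contributes at most $\sum_i\mu_i/(16\mu_0^2)\le1/(16\mu_0)$ to the second sum, and an element pays at most $2\Delta$ chains. So (1) holds.

Fix $S$ and write $b=b_S$. *Phase $i$* is the period, possibly empty, in which the two $i$th guards are active. Before phase 1, $x(S)$ does not change. Phase $i$ starts at a point $y$ with $|S\cap N(y)|<\mu_{i-1}$. Let $L_i=\ln(\mu_0/\mu_i)\ge\ln2$, so that $\ln(1/p)\le7L_i$. By Lemma 3.1 and (2), the absolute change of $x(S)$ over phase $i$ is at most

$$\frac1{\theta_i}\Big(7\Gamma L_i+\min\big\{\theta_i^2\mu_{i-1}/8,\ \ y(S)(e^{\theta_i}-1-\theta_i)\big\}\Big). \tag{5}$$

In phase 1 we have $y(S)\le b$. After phase $I$, the value $x(S)$ changes by less than $\mu_I$.

*Case 1: $b<\ell$.* Take $I=1$, $\mu_1=1/\varepsilon$ and $\theta_1=\ln(e\ell/b)$. Then $L_1=\ell$, and (5) is at most $(7\Gamma+e)\ell/\theta_1=O(\varphi(b,\Delta))$. The remaining change is $O(1)$, and $\varphi(b,\Delta)\ge1$.

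*Case 2: $b\ge\ell$.* Let $b'=\min\{b,\Delta\}$ and $\mu_i=2^{-i}b'/\varepsilon$ for $i\ge1$. Let $I$ be the last index with $\mu_I\ge\ell/(2\varepsilon)$. Then $L_i\le\min\{\ell,\ iL_1\}$ for $1\le i\le I$.

If $b\le\Delta$, take $\theta_1=\sqrt{L_1/b}\le1$. The second term in the minimum is then at most $b\theta_1^2=L_1$, so (5) is $O(\sqrt{bL_1})$. In every other phase, including phase 1 when $b>\Delta$, we have $\mu_{i-1}=2\mu_i$. There take $\theta_i=\sqrt{L_i/\mu_i}\le1$, so that (5) is $O(\sqrt{\mu_iL_i})$. The total change is
$$O\Big(\sum_{i\ge1}\sqrt{2^{-i}\,i\,b'L_1}+\ell\Big)=O\Big(\sqrt{b'\ln(2\Delta/b')}+\ell\Big).$$
The function $z\ln(e\Delta/z)$ increases on $(0,\Delta]$, so $\varphi(b,\Delta)^2\ge\ell\ln(e\Delta/\ell)\ge\ell^2/2$. Hence the total is $O(\varphi(b,\Delta))$.

In both cases we may take $Q=e\ell$, so the running time is polynomial. □

### 4.2. Vectors

Theorem 1.3 follows from the next theorem and Lemma 2.3.

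**THEOREM 4.2.** *Let a walk with slack $\delta$ start at $x^0$, and let $A$ be a matrix whose columns are indexed by $E$ and have Euclidean norm at most one. The walk can be steered in polynomial time so that its output satisfies $\|A(\mathbf 1_X-x^0)\|_\infty=O(1)$.*

PROOF. Let $I\ge1$ be least with $4^I\ge n$. For a row $a$ of $A$ and $0\le i\le I$, define
$$J_i=\{j:|a_j|\le2^{-i}\},\qquad w_i(j)=\varepsilon\min\{1,4^ia_j^2\}.$$
Give the row a rigid constraint with coefficients $a$ and tokens $w_0$. For each sign, follow it by a chain of $I$ guards. The $i$th guard has tokens $w_i$, $U=4$ and $p=8^{-i}/64$. Its coefficients are $\pm2^ia_j$ on $J_{i-1}$ and zero elsewhere, so $Q=e^2$ suffices. By the bound on the columns, the two sums in (1) are at most $\varepsilon$ and $\sum_{i\ge1}2\cdot4\cdot(8^{-i}/64)\,\varepsilon4^i=\varepsilon/8$.

Define phases as before. When phase $i$ starts, $w_{i-1}(N)<1$, so $\sum_{j\in J_{i-1}\cap N}4^ia_j^2<4/\varepsilon$. By Lemma 3.1 and (2), the sum $\sum_{j\in J_{i-1}}a_jx_j$ changes over phase $i$ by at most
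$$2^{-i}\big(\Gamma\ln(64\cdot8^i)+1/(2\varepsilon)\big).$$

Two kinds of movement remain to be counted. The first is that of elements of $J_{i-1}\setminus J_i$ after phase $i$. Each has $w_i(j)=\varepsilon$, so fewer than $1/\varepsilon$ of them are still fractional, and they contribute at most $2^{1-i}/\varepsilon$. The second is that of elements of $J_I$ after phase $I$. The fractional ones satisfy $\sum a_j^2<1/(\varepsilon n)$, so they contribute at most $\varepsilon^{-1/2}$. Summing over $i$ gives $O(1)$. □

### 4.3. Integrality Gap

The lower bound is a standard random construction.

**PROPOSITION 4.3.** *For all sufficiently large integers $\Delta$ and all integers $b\ge1$, there is a spanning tree instance of frequency at most $\Delta$, with $A_S=0$ and $B_S=b$, for which (LP) is feasible but every spanning tree exceeds some bound by $\Omega(\varphi(b,\Delta))$.*

PROOF. Replace each edge of a path of length $bq$ by a bundle of $q$ parallel edges. Form $\Delta$ sets, each by picking one edge from every bundle, uniformly and independently. The point $x\equiv1/q$ is feasible. For a fixed tree $T$, the numbers $|T\cap S|$ are independent binomial variables with mean $b$. Let $\pi$ be the probability that such a variable is at least $b+t$. There are $q^{bq}$ trees, so some choice of sets forces violation $t$ on all of them provided that $\pi\Delta>bq\ln q$. Put $\ell=\ln\Delta$.

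*Case 1: $b<\ell/100$.* Take $q=\lceil\ell\rceil$ and $b+t=z:=\lfloor\varphi(b,\Delta)/4\rfloor$. Then $3b\le z\le bq$ and $z\ln(z/b)\le\ell/4$. So
$$\pi\ge\binom{bq}{z}q^{-z}(1-1/q)^{bq}\ge(b/z)^z4^{-b}\ge\Delta^{-1/2},$$
whereas $bq\ln q=O(\ell^3)$.

*Case 2: $\ell/100\le b\le\Delta/500$.* Take $q=2$ and $t=\lfloor\frac14\min\{b,\sqrt{b\ln(\Delta/b)}\}\rfloor=\Omega(\varphi(b,\Delta))$. For $2b$ fair coins and an integer $t\le b/4$, one has $\pi\ge e^{-8t^2/b}/15$ [Matoušek and Vondrák 2008, Section 7.3]. Thus $\pi\Delta\ge\sqrt{b\Delta}/15>2b\ln2$.

*Case 3: $b>\Delta/500$.* Use the instance for $b_0=\lfloor\Delta/500\rfloor$, which forces violation $\Omega(\sqrt\Delta)$. Attach $b-b_0$ bridges and put them in every set. □

## 5. DISJOINT BASES

In this section we prove the following partition theorem, and then deduce Theorem 1.4.

**THEOREM 5.1.** *If $E$ is a disjoint union of $k$ bases, then in polynomial time it can be partitioned into $k$ bases, each of which has $O(|S|/k+\log\Delta)$ elements in every $S\in\mathcal S$.*

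### 5.1. A Walk for Splitting

**LEMMA 5.2.** *Let $E$ be a disjoint union of $p+q$ bases, where $p,q\ge1$. There is a walk with slack $1/6$, starting at $\frac p{p+q}\mathbf 1$, whose output $X$ comes with a partition of $E$ into bases $T_1,\dots,T_p,T'_1,\dots,T'_q$ such that*
$$T_2\cup\dots\cup T_p\subseteq X\qquad\text{and}\qquad(T'_2\cup\dots\cup T'_q)\cap X=\emptyset.$$

PROOF. The polytope $P^*=\{y:y\in P_p(M),\ \mathbf 1-y\in P_q(M)\}$ contains the starting point. It is integral, because the second condition describes the base polytope of a dual matroid.

Besides $x$, the walk keeps a point $y\in P^*$, initially equal to $x$. This point moves only within its current minimal face. Call the blocks of $y$ in $P_p(M)$ *red*, and those of $\mathbf 1-y$ in $P_q(M)$ *blue*. Over time, blocks can only split, and the sum of $y$ over any former block stays fixed.

Elements are initially *attached*, and $x_j=y_j$ as long as $j$ is attached. Before each step, we permanently *detach* every $j\in N(y)$ whose red block and blue block each contain exactly two elements of $N(y)$.

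Form a bipartite multigraph whose nodes are the red and blue blocks that meet $N(y)$. Each $j\in N(y)$ is an edge joining its two blocks. By Lemma 2.1, all degrees are at least two. The attached edges are exactly those with an end of degree at least three. Let their number be $f$.

Discard the components that are cycles. Let $V$ be the space of weightings of the remaining edges that sum to zero at each node. Then
$$\dim V\ge\sum_{\text{nodes }v}\frac{\deg v-2}2\ge\sum_{v:\,\deg v\ge3}\frac{\deg v}6\ge\frac f6.$$
A member of $V$ that vanishes on the attached edges is zero, since the value zero propagates along nodes of degree two.

The walk offers all $h\in\mathbb R^{N(x)}$ that agree on the attached elements with some $\tilde h\in V$. The detached coordinates are unrestricted, so this space has dimension at least $|N(x)|/6$. A step moves $x$ along $h$ and $y$ along $\tilde h$ with the same $t>0$. It stops early only if $y$ reaches a smaller face or a detached coordinate of $x$ becomes integral, which happens at most $2n$ times. To finish, move $y$ to a vertex $\mathbf 1_R$ of its minimal face. The attached coordinates of $x$ follow $y$, and the other fractional coordinates are rounded arbitrarily.

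We claim that each final red block has at most one detached element in $R$. Suppose that $i$ and $j$ are detached and lie in one such block, with $i$ detached no later than $j$. When $i$ was detached, both were in $N(y)$ and in the same red block. They were therefore its only fractional elements, and $y_i+y_j=1$ from then on. This proves the claim.

Let $F_0\subset F_1\subset\cdots$ be a maximal chain of tight sets for $\mathbf 1_R$ in $P_p(M)$. By tightness, the indicator of $R\cap(F_i\setminus F_{i-1})$ lies in $P_p((M|F_i)/F_{i-1})$. So this set splits into $p$ bases of that minor. Number them so that the detached element, if there is one, lies in the first.

Taking unions over $i$ partitions $R$ into bases $T_1,\dots,T_p$ of $M$. The bases $T_2,\dots,T_p$ consist of attached elements of $R$, so they lie in $X$. The same argument with the blue blocks partitions $E\setminus R$. □

### 5.2. Recursive Algorithm

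We use the multiple exchange theorem of Greene [1973]. It states that if $T$ and $C$ are disjoint bases and $T$ is partitioned as $T^+\cup T^-$, then $C$ can be partitioned as $C^+\cup C^-$ so that $T^+\cup C^+$ and $T^-\cup C^-$ are bases. The matroid partition algorithm finds such a split.

Put $\ell=\ln\Delta$, and note that $\varphi(b,\Delta)=O(\sqrt{b\ell}+\ell)$.

**LEMMA 5.3.** *A disjoint union $E$ of $k\ge4$ bases can be split in polynomial time into a union of $\lfloor k/2\rfloor$ disjoint bases and a union of $\lceil k/2\rceil$ disjoint bases. A part with $k'$ bases has at most $(k'+4)|S|/k+O(\sqrt{|S|\ell}+\ell)$ elements in each $S\in\mathcal S$.*

PROOF. Write $\sigma_S=\sqrt{|S|\ell}+\ell$. Apply Theorem 4.1 to the walk of Lemma 5.2 with $p=3$ and $q=k-3$, and keep only $C=T_2$ and $D=T_3$. Both lie in the output, so
$$|(C\cup D)\cap S|\le3|S|/k+O(\sigma_S).$$

The set $E'=E\setminus(C\cup D)$ is a disjoint union of $k-2$ bases. Apply Theorem 4.1 and Lemma 5.2 to $M|E'$ with $p=\lfloor k/2\rfloor-1$ and $q=\lceil k/2\rceil-1$. We obtain a set $X$ and bases $T_i,T'_i$, with
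$$|X\cap S|\le\frac{p|S|}{k-2}+O(\sigma_S),\qquad|(E'\setminus X)\cap S|\le\frac{q|S|}{k-2}+O(\sigma_S).$$

The set $X$ cuts only $T_1$ and $T'_1$. By Greene's theorem, split $C$ so as to complete both $T_1\cap X$ and $T_1\setminus X$ to bases. Split $D$ in the same way for $T'_1$. Then $X\cup C^+\cup D^+$ is a disjoint union of $p+1$ bases, and its complement in $E$ is a disjoint union of $q+1$ bases. The stated bound follows, since $p/(k-2)\le(p+2)/k$ and likewise for $q$. □

**Proof of Theorem 5.1.** Apply Lemma 5.3 recursively until every part consists of at most three bases, and partition these parts arbitrarily. Fix $S$. For a part $Y$ made of $k_Y$ bases, let $\beta(Y)=|Y\cap S|/k_Y$. If $Y'$ is one of the two halves of $Y$, then
$$\beta(Y')\le\beta(Y)+O\Big(\frac{\beta(Y)+\ell}{k_Y}+\sqrt{\frac{\beta(Y)\ell}{k_Y}}\Big).$$
So $\beta+\ell$ grows by a factor of at most $1+O(k_Y^{-1/2})$. Along a branch of the recursion, $k_Y$ decreases geometrically, and the product of these factors is bounded. A base in a final part $Y$ therefore has at most $3\beta(Y)=O(|S|/k+\ell)$ elements in $S$. □

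**Proof of Theorem 1.4.** Apply Theorem 1.2 to the matroid with base polytope $P_k(M)$, with lower bounds zero and upper bounds $kB_S$. This gives a union of $k$ disjoint bases of cost at most OPT, with $O(kB_S+\ell)$ elements in each $S$. Partition it by Theorem 5.1. □

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

Theorems 4.1 and 4.2 use nothing about the feasible region except its slack. They therefore apply to any integral polytope in $[0,1]^E$ with computable faces whose dimension is at least a fixed fraction of the number of fractional coordinates.

Our constants are large. For degree bounds in graphs, the violation of one due to Singh and Lau [2015] remains much sharper. Proposition 4.3 concerns only (LP), and it would be interesting to have a matching hardness result.

We do not know whether Theorem 5.1 is tight. Can a disjoint union of $k$ bases always be partitioned into bases that meet each $S$ in $|S|/k\pm O(\varphi(\lceil|S|/k\rceil,\Delta))$ elements? Our proof cannot give this, because it does not control how the two spare bases are split. We have not settled the question even for degrees in spanning trees, where it asks whether the $O(\log k)$ bound of Hörsch [2021] can be made constant.
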